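# Lower Bounds and Two-Term Approximations for the Easy Path Wavelet Transform with Local Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Easy Path Wavelet Transform* (EPWT) applies a one-dimensional filter bank along adaptively chosen paths through an image. Under conditions on the paths, squared $N$-term errors of order $N^{-\alpha}$ are known for piecewise Hölder functions of order $\alpha$. We ask whether better paths, still subject to the diameter condition, can improve this rate. For every finite real orthonormal filter the exponent cannot be improved, however fine the pixel grid is. The opposite holds for continuous, compactly supported biorthogonal wavelets whose synthesis low-pass filter $h$ has $\|h\|_2<1$, provided that $\sqrt2h$ has a negative entry or has all entries below one. This class contains the 7-9 filter. Every image that is Hölder on finitely many bi-Lipschitz patches then admits paths, satisfying the region and diameter conditions, for which *two* terms give an error bounded by a power of the pixel size. The two coefficients are chosen freely, not by thresholding.

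**Key words.** wavelet transform along pathways, $N$-term approximation, lower bounds, subdivision

**AMS Subject classifications.** 41A25, 42C40, 68U10, 94A08

## 1 Introduction

Curvelets [2] and bandelets [7] are two of many systems designed to represent edges more efficiently than tensor product wavelets. The EPWT of Plonka [9] pursues this aim with one-dimensional tools. At each level it orders the remaining pixels along a path, applies one step of a filter bank, and discards every second pixel. Related constructions appear in [1, 12]. Each choice of paths determines a basis for the images of size $2^J\times2^J$.

For piecewise Hölder functions of order $\alpha\le1$ and the Haar filter, Plonka, Tenorth and Iske [11] proved
$$\|F-F_N\|^2\le CN^{-\alpha},\tag{1.1}$$
with $C$ independent of $J$. In [10], the same authors obtain (1.1) for $\alpha>1$ and smooth biorthogonal wavelets, in an idealized version of the algorithm. They assume a *region condition*, a *diameter condition* and a *path smoothness condition*. Their final estimate [10, Corollary 4.2] keeps $N$ fixed and lets $J$ grow.

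The rate (1.1) is called optimal because no fixed basis does better on a Hölder ball, and neither does a dictionary searched to polynomial depth [5]. This argument does not cover the EPWT. The number of admissible paths is exponential in the number of pixels and is unrelated to $N$. We know of no published lower bound for the EPWT itself. In this paper we study the discrete algorithm and show that the optimality of (1.1) depends on the filter.

For every finite real orthonormal filter, all paths satisfying the diameter condition leave a squared error of at least
$$cN^{-\alpha}\qquad\text{whenever }2^{2J}\ge CN\tag{1.2}$$
on a suitable function of the unit ball of $C^\alpha$ (Theorem 3.4). Up to a logarithmic factor, one function serves for all large $N$ and all these filters. The difficulty is that $J$ has no upper bound, so arbitrarily many levels are available for moving a small feature into a coarse coefficient. We exclude this by a 2-adic argument.

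The 7-9 filter of [4], used for the EPWT in [1, 9], is nearly orthonormal: its synthesis low-pass filter has $\|h\|_2^2\approx0.983$. Yet for this filter, and for the whole class described in the abstract, suitable paths satisfying the region and diameter conditions give
$$\|F-F_2\|^2\le C\,2^{-\gamma\min\{\alpha,1\}J},\qquad\gamma>0,\tag{1.3}$$
for piecewise Hölder functions (Theorem 5.2). Here $F_2$ is a combination of the constant function and the coarsest wavelet. For best $N$-term approximation as $J\to\infty$, the term $CN^{-\alpha}$ can thus be dropped altogether. The construction adds a large oscillation to the image and then uses the permutations to dissipate the oscillation while steering the local means.

Section 2 fixes the setting. Section 3 proves (1.2). Section 4 studies subdivision interleaved with local permutations, and Section 5 derives (1.3).

## 2 The EPWT with Local Paths

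### 2.1 The Function Model

Let $I=\{2^{-J}(n_1,n_2):0\le n_1,n_2<2^J\}$. We use
$$\langle F,G\rangle=2^{-2J}\sum_{z\in I}F(z)G(z),\qquad \mu(X)=2^{-2J}\#(X\cap I),$$
and write $\|\cdot\|$ for the associated norm. The closed disc with center $x$ and radius $r$ is $U(x,r)$.

In Section 3 the functions belong to the usual Hölder space $C^\alpha([0,1]^2)$, $\alpha>0$. In Section 5, $[0,1)^2$ is partitioned into regions $\Omega_1,\dots,\Omega_K$, each lying between the interior and the closure of a bi-Lipschitz image of the unit square. We call $F$ *piecewise Hölder of order $\alpha$* if it is $C^\alpha$ on each region. We only use that
$$|F(x)-F(y)|\le C|x-y|^{\min\{\alpha,1\}}\qquad(x,y\in\Omega_i).$$
Lipschitz Jordan domains are admissible regions by [14], and Lipschitz regions with holes can be cut into such domains.

### 2.2 The EPWT Algorithm

Let $h,g$ be the real synthesis filters of a finite biorthogonal filter bank. They are supported in $[-L,L]$, $L\ge1$, and satisfy
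$$\sum_nh_{2n}=\sum_nh_{2n+1}=2^{-1/2},\qquad\sum_ng_n=0.$$
A *path system* $p$ consists of bijections $p^j:\mathbb Z/2^j\mathbb Z\to\Gamma^j$, $1\le j\le2J$, where $\Gamma^{2J}=I$ and $\Gamma^{j-1}=\{p^j(2\ell)\}_\ell$. Put $\varphi_{2J,z}=2^J\mathbf 1_{\{z\}}$ and, for $z=p^j(2\ell)$,
$$\varphi_{j-1,z}=\sum_nh_n\varphi_{j,p^j(2\ell+n)},\qquad\psi_{j-1,z}=\sum_ng_n\varphi_{j,p^j(2\ell+n)}.\tag{2.1}$$
The space $V_j=\operatorname{span}\{\varphi_{j,z}:z\in\Gamma^j\}$ is spanned by the constant function and the wavelets $\psi_{l,z}$ with $l<j$. For $j=2J$ these functions form the *EPWT basis*. The algorithm of [9] and [10, Section 2.3] computes the coefficients in this basis. We set
$$\sigma_N(F,p)=\inf\{\|F-G\|:\ G\text{ is a combination of at most }N\text{ basis functions}\}.$$

The filter bank is *orthonormal* if $\sum_nh_nh_{n+2\ell}=\delta_{\ell,0}$ and $g_n=(-1)^nh_{1-n}$. Then $\{\varphi_{j,z}\}_z$ and the EPWT basis are orthonormal, and $\sigma_N$ is attained by keeping the $N$ largest coefficients.

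### 2.3 Conditions for the Path Vectors

Fix $D,\kappa\ge1$. Following [10, Section 3.2], we consider two conditions.

**Diameter condition.** At each level $j$, the inequality $|p^j(\ell+1)-p^j(\ell)|\le D2^{-j/2}$ fails for at most $\kappa$ indices $\ell$. These steps are called *interruptions*, and the path system is called *$(D,\kappa)$-local*.

**Region condition.** At each level, at most $\kappa$ steps join points of different regions.

We do not impose the path smoothness condition. For $\alpha\le1$ it is a speed bound of order $2^{j/2}$, the continuous counterpart of the diameter condition.

## 3 Lower Bounds for Orthonormal Filters

In this section the filter bank is orthonormal. Constants may depend on $h,D,\kappa,\alpha$, but not on $J$ or on the paths.

### 3.1 Sparse Sequences Lose Energy

For sequences on $\mathbb Z$, let $(Hv)(\ell)=\sum_nh_nv(2\ell+n)$. Then $HH^*$ is the identity on $\ell^2$. The next proof combines the subspace argument of Lagarias and Wang [6] with an extension of the 2-adic absolute value, a device known from Monsky's work [8].

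**Lemma 3.1** *For each $b\in\mathbb N$ there is $k\in\mathbb N$ with the following property. Suppose that $v_0,\dots,v_k$ have at most $b$ nonzero entries each, and that the nonzero entries of $v_{r+1}$ are a rearrangement of those of $Hv_r$. Then $\|v_k\|_2\le\frac12\|v_0\|_2$.*

**Proof.** Let $\mathcal M$ be the finite set of $b\times b$ submatrices of $H$, with rows and columns in any order. These matrices are Euclidean contractions. List each $v_r$ at $b$ positions containing its support. The resulting vectors satisfy $x_{r+1}=M_rx_r$ with $M_r\in\mathcal M$. It therefore suffices to find a length at which all products from $\mathcal M$ have norm less than one. Suppose that there is none.

For a product $P$, let
$$E(P)=\{x:\|Px\|_2=\|x\|_2\}=\ker(\mathrm{Id}-P^TP).$$
The largest dimension of $E(P)$ among products of length $n$ is nonincreasing in $n$. It thus equals some $d\ge1$ for all $n\ge n_1$. Take a long product $M_n\cdots M_1$ whose space $E$ has dimension $d$. For $r\le n-n_1$, the space $M_r\cdots M_1E$ has dimension $d$ and lies in $E(M_{r+n_1}\cdots M_{r+1})$, so the two coincide. Only finitely many such spaces exist, hence one of them recurs. Some product $P$, of length $q\ge1$, therefore maps a nonzero subspace isometrically onto itself. In particular,
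$$Px=\lambda x,\qquad P\bar x=\bar\lambda\bar x,\qquad\lambda\bar\lambda=1$$
for some $x\in\mathbb C^b\setminus\{0\}$.

Extend the 2-adic absolute value to a non-archimedean absolute value $|\cdot|_*$ on $\mathbb C$. For a finite sequence, let $|\cdot|_*$ denote the maximum over its entries. Since $\sum h_{2n}=2^{-1/2}$, we have $|h|_*\ge\sqrt2$.

Suppose that $M\in\mathcal M$ and $\|My\|_2=\|y\|_2$. Place $y$ in the columns defining $M$ to obtain a sequence $v$. Then $w=Hv$ vanishes outside the rows defining $M$, and $v=H^*w$. For the associated Laurent polynomials this reads $v(\zeta)=h(\zeta)w(\zeta^2)$. Gauss's lemma gives $|y|_*=|h|_*|My|_*$.

Every factor of $P$ preserves the norm of the vector it receives from $x$, and likewise from $\bar x$. Hence $|\lambda|_*=|\bar\lambda|_*=|h|_*^{-q}<1$, which contradicts $\lambda\bar\lambda=1$. □

### 3.2 Localization of the Basis

Let $p$ be $(D,\kappa)$-local, and let $E_l$ be the set of endpoints of the interruptions of $p^l$. Put $A=3LD$ and
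$$X_j=\bigcup_{j<l\le2J}\ \bigcup_{y\in E_l}U\big(y,A2^{-(l-1)/2}\big).$$
Since $\#E_l\le2\kappa$, we have $\mu(X_j)\le C2^{-j}$.

**Lemma 3.2** *(i) The functions $\varphi_{j,z}$ and $\psi_{j,z}$ are supported in $U(z,A2^{-j/2})\cup X_j$.*

*(ii) If $j'\ge j$ and this disc misses $E_l$ for all $j<l\le j'$, then $X_j$ may be replaced by $X_{j'}$.*

*(iii) There is a constant $b$ such that every disc of radius $(A+2)2^{-j/2}$ contains at most $b$ points of $\Gamma^j$.*

**Proof.** Consider a point $p^j(2\ell+n)$ in (2.1). If no interruption separates it from $z$, it lies within $LD2^{-j/2}$ of $z$. Otherwise both it and $z$ lie within that distance of $E_j$. Since $A+LD\le\sqrt2A$, assertions (i) and (ii) follow by downward induction on $j$.

For (iii), let $Y$ be the union of $X_j$ and the concentric disc of radius $(2A+2)2^{-j/2}$. For each $z\in\Gamma^j$ in the given disc,
$$\langle\mathbf 1_Y,\varphi_{j,z}\rangle=\langle1,\varphi_{j,z}\rangle=2^{-j/2}.$$
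Bessel's inequality bounds the number of these points by $2^j\mu(Y)\le C$. □

### 3.3 The Lower Bound

As in [5], the test functions are arrays of bumps. Fix $\chi\in C^\infty(\mathbb R^2)$ with $0\le\chi\le1$, equal to one on $U(0,1)$ and to zero outside $U(0,2)$.

**Lemma 3.3** *There are constants $T_0,C_0$ with the following property. Let $1\le i\le2J$, $r=2^{-i/2}$, $T\ge T_0$ and $r^{\alpha+1}\le a\le1$. Suppose that $|F|\le1$, and that $F(x)=a\chi((x-x_m)/r)$ on each of $n$ disjoint discs $U_m=U(x_m,Tr)\subset[0,1)^2$. If $n\ge C_0(N+i)$, then every $(D,\kappa)$-local path system satisfies*
$$\sigma_N(F,p)^2\ge na^2r^2/32.$$

**Proof.** Take $b$ from Lemma 3.2 and $k$ from Lemma 3.1, and put $j=i-k$. Choose $T_0$ so large that the assumptions imply
$$Tr\ge(2A+2)2^{-j/2},\qquad2^j\ge(4L+4)b.$$
Choose $j'$ with $i\le j'\le Ci$ such that $X=X_{j'}$ has $\mu(X)\le a^2r^2/100$.

Let $G$ be a combination of $N$ basis functions. Call $U_m$ *good* if it contains no point of any $E_l$ with $l\le j'$, and no point $z$ for which a wavelet $\psi_{l,z}$ occurs in $G$. At least $n-N-2\kappa j'\ge n/2$ discs are good.

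For a good disc, let $f_m$ be the restriction of $F$ to $U(x_m,2r)\setminus X$, extended by zero. Since $\mu(U(x_m,r))\ge r^2/2$,
$$\|f_m\|^2\ge a^2r^2/4,\qquad\mu(X)^{1/2}\le\|f_m\|/4.$$
The support of $f_m$ misses $X_j$. By Lemma 3.2(i), for $l\ge j$ it can meet the support of $\varphi_{l,z}$ or $\psi_{l,z}$ only if
$$|z-x_m|\le2r+A2^{-l/2}.\tag{3.1}$$
Let $P_j$ be the orthogonal projection onto $V_j$, and put $w_m=f_m-P_jf_m$. By (3.1), $w_m$ is orthogonal to $G$. The functions $P_jf_m$ involve disjoint sets of scaling functions, so the $w_m$ are also mutually orthogonal.

For $j\le l\le i$, the periodic sequence $(\langle f_m,\varphi_{l,p^l(\ell)}\rangle)_\ell$ has at most $b$ nonzero entries per period, by (3.1) and Lemma 3.2(iii). It therefore has a run of at least $4L+3$ zeros. Cutting at an even index in the middle of this run identifies periodic filtering with filtering on $\mathbb Z$. Lemma 3.1 now yields
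$$\|P_jf_m\|\le\tfrac12\|f_m\|.$$
By Lemma 3.2(ii), $P_jf_m$ is supported in $U_m\cup X$, whereas $F-f_m$ vanishes on $U_m\setminus X$. Consequently
$$\langle F,w_m\rangle\ge\|f_m\|^2-\|P_jf_m\|^2-\mu(X)^{1/2}\|P_jf_m\|\ge\tfrac12\|f_m\|^2.$$
Since $\|w_m\|\le\|f_m\|$, Bessel's inequality gives $\|F-G\|^2\ge\frac14\sum_{\rm good}\|f_m\|^2\ge na^2r^2/32$. □

**Theorem 3.4** *Let $\alpha>0$.*

*(i) Fix a finite real orthonormal filter bank and $D,\kappa$. There are $c,C>0$ such that for every $N\ge1$ some $F$ with $\|F\|_{C^\alpha}\le1$ satisfies*
$$\sigma_N(F,p)^2\ge cN^{-\alpha}$$
*for all $J$ with $2^{2J}\ge CN$ and all $(D,\kappa)$-local path systems $p$.*

*(ii) There is one function $F\in C^\alpha([0,1]^2)$ such that, for every such filter bank and all $D,\kappa$,*
$$\sigma_N(F,p)^2\ge cN^{-\alpha}(\log N)^{-4\alpha-6}$$
*for all $N\ge N_0$, all $J$ with $2^{2J}\ge CN(\log N)^4$, and all $(D,\kappa)$-local $p$. The constants $c,C,N_0$ depend only on $h,D,\kappa,\alpha$.*

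**Proof.** For a small constant $c_1=c_1(\alpha)$, a sum of disjointly supported bumps of a common radius $2r\le 2$ and height $c_1r^\alpha$ has $C^\alpha$ norm at most one.

For (i), take the least $i$ with $2^i\ge CN$, where $C$ is large. Apply Lemma 3.3 with $T=T_0$, $a=c_1r^\alpha$ and $n\asymp2^i$.

For (ii), tile each strip $[0,1)\times[2^{-q},2^{1-q})$, $q\ge1$, by $2^q$ squares, numbered $i=2^q,\dots,2^{q+1}-1$. Square $i$ has side comparable to $1/i$. For large $i$ it contains $n_i\asymp2^i/i^4$ disjoint discs of radius $ir$, where $r=2^{-i/2}$. Place a bump of height $a=c_1r^\alpha/i$ in each disc, and let $F$ be the sum of all bumps. Their supports are disjoint and their $C^\alpha$ norms tend to zero, so $F\in C^\alpha$.

Given a large $N$, take the least $i$ with $2^i\ge CN(\log N)^4$. Lemma 3.3 with $T=i$ gives $\sigma_N^2\ge c\,i^{-6}2^{-i\alpha}$, which is the assertion. □

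## 4 Subdivision with Local Permutations

From now on, the filter bank comes from continuous, compactly supported biorthogonal scaling functions $\varphi,\tilde\varphi$, where $\varphi$ has the mask $m=\sqrt2h$. We assume:

**(H)** *$\theta:=\sum h_n^2<1$, and either some $m_n$ is negative or all $m_n$ are less than one.*

**Example.** The synthesis low-pass filter of the 7-9 pair [4] is approximately
$$(-0.0645,\,-0.0407,\,0.4181,\,0.7885,\,0.4181,\,-0.0407,\,-0.0645).$$
It has $\theta\approx0.983$ and satisfies (H). The B-spline of order $q\ge3$ has $m_n=2^{1-q}\binom qn<1$ and $\theta=2^{1-2q}\binom{2q}q<1$. It satisfies (H) with any continuous dual from [4].

In this section all constants depend only on the filter bank.

### 4.1 Preliminaries

For a periodic sequence $u$, put $|u|_q=(\operatorname{mean}|u|^q)^{1/q}$ and $(Su)(n)=\sum_\ell m_{n-2\ell}u(\ell)$. The operator $S$ doubles the period and preserves constants and means. With $f=\sum u(\ell)\varphi(\cdot-\ell)$ we have
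$$f=\sum_n(S^iu)(n)\varphi(2^i\cdot-n),\qquad(S^iu)(n)=\int f(2^{-i}(x+n))\tilde\varphi(x)\,dx,$$
see [3, Chapter 2]. Both $|u|_q$ and $|S^iu|_q$ are therefore equivalent to the normalized $L^q$ norm of $f$. Hence there are $B\ge2$ and a modulus of continuity $\varpi$ such that, for all $i$,
$$B^{-1}|u|_q\le|S^iu|_q\le B|u|_q\qquad(q=1,2,\infty),\tag{4.1}$$
$$|S^iu(n)-S^iu(n')|\le\varpi(2^{-i}|n-n'|)\,|u|_\infty.\tag{4.2}$$
The value $S^iu(n)$ depends only on the $u(\ell)$ with $|\ell-2^{-i}n|<L$. The upper bounds in the maximum norm therefore also hold locally.

Let $\Delta s(\ell)=s(\ell+1)-s(\ell)$ and $S_1s(n)=Ss(n)+Ss(n+1)$. Then $S\Delta=\Delta S_1$ and $S_1^is(n)=\sum_{0\le r<2^i}S^is(n+r)$. This gives
$$|S_1^is(2^i\ell)-2^is(\ell)|\le2^iBL\max_{|\ell'-\ell|\le L}|\Delta s(\ell')|.\tag{4.3}$$

A *$W$-permutation* of the index cycle maps each interval of some partition into intervals of length at most $W$ onto itself. We write $\pi u=u\circ\pi$. If $e=\Delta s$, then $\pi e=\Delta s'$, where $s'=s$ at the ends of these intervals.

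**Lemma 4.1** *If $v$ has period $n>2L$, there is a permutation $\pi$ of the period with $\operatorname{var}(S\pi v)\le\theta\operatorname{var}(v)$.*

**Proof.** Assume that $v$ has mean zero, and choose $\pi$ uniformly at random. Distinct entries of $\pi v$ have covariance $-|v|_2^2/(n-1)$. Since the even and the odd entries of $m$ each sum to one,
$$\mathbb E|S\pi v|_2^2=\Big(\theta-\frac{1-\theta}{n-1}\Big)|v|_2^2\le\theta|v|_2^2.\qquad□$$

The next lemma uses the greedy ordering familiar from Riemann's rearrangement theorem.

**Lemma 4.2** *Let $R\ge2$, $d>0$ and $|x_1|,\dots,|x_n|\le d$. Assume that*
$$\Sigma:=\sum|x_\ell|\ge\max\{nd/M',\,160Rd\},\qquad|s_0|\le Rd,\qquad\Big|s_0+\sum x_\ell\Big|\le Rd.$$
*Then the $x_\ell$ can be ordered and cut into at least two intervals of length at most $200M'R$, such that on each interval the running sum, started at $s_0$, successively takes values $\ge3Rd$, $\le-3Rd$, $\ge3Rd$, $\le-3Rd$.*

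**Proof.** Let $q=2\lfloor\Sigma/(80Rd)\rfloor\ge4$, so that $40Rd\le\Sigma/q\le80Rd$. Sort the numbers and deal them cyclically into $q$ piles. The sums of the positive parts of any two piles differ by at most $d$, and the same holds for the negative parts. As $|\sum x_\ell|\le2Rd$, both parts of each pile have size at least $19Rd$, and each pile has a sum of modulus at most $2Rd$.

Order the piles by always taking one whose sum opposes the sign of the running sum. Once this is impossible, the running sum moves monotonically to its final value. Between piles it therefore stays in $[-2Rd,2Rd]$.

Within a pile, take positive entries until the running sum reaches $3Rd$, then all negative entries, and then the rest. After the negative entries the running sum is below $-3Rd$. Finally, join consecutive piles in pairs. A pair has length at most $2(n/q+1)\le162M'R$. □

### 4.2 Dissipation of an Oscillation

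Let $M,R$ be constants, to be fixed below. A periodic sequence $e$ is *$\delta$-oscillating* if $e=\Delta s$ with $s$ periodic, and the index cycle splits into at least two *cells* $Q=[n_1,n_2)$ of length at most $MR$ with the following property. For each cell there are $d_Q\ge\delta$ and $n_1\le\ell_1<\ell_2<\ell_3<\ell_4\le n_2$ such that
$$|e|\le d_Q\ \text{ on }Q,\qquad(-1)^{r+1}s(\ell_r)\ge Rd_Q\quad(r=1,\dots,4).$$
It is *strongly* $\delta$-oscillating if the last inequality holds with $3Rd_Q$. The amplitudes $d_Q$ of neighboring cells need not be comparable. Replacing $d_Q$ by $2d_Q$ shows that
$$e\text{ strongly }\delta\text{-oscillating},\ \ |r|_\infty\le\delta/2\quad\Longrightarrow\quad e+\Delta r\text{ is }\delta\text{-oscillating}.\tag{4.4}$$

**Lemma 4.3** *There are constants $M\ge200B^2$, $R\ge2$, $k\ge3$ and $W$ with the following property. For every $\delta$-oscillating $e$ there are $W$-permutations $\pi_1,\dots,\pi_k$ such that $\mathcal T=\pi_kS\cdots\pi_1S$ makes $\mathcal Te$ strongly $2^{-k}\delta$-oscillating, and $|\mathcal Te|_2\le\frac14|e|_2$.*

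Lemma 4.1 alone would reduce the norm. However, it may create rare large entries, and cells of bounded length could not balance them. We therefore split such entries into small ones separately.

**Proof.** *Step 0: constants.* Choose $n_0\ge1$ with $B^4\theta^{n_0}\le1/100$, and put
$$C_1=B^{n_0+1},\qquad t=\frac1{1200BC_1^2},\qquad\tau=C_1t,\qquad\lambda=\tfrac12\sum|m_n|.$$
Choose $\nu\ge n_0$ with $\theta^\nu\le\min\{\tau/32,\,1/(400B^2)\}$. We also require $\lambda^\nu\ge5$ if $m$ has a negative entry, and $(\max m_n)^\nu\le t$ otherwise. Both are possible by (H).

Let $m_*$ be the least of $1$ and the nonzero $|m_n|$. Put $\omega=tm_*^\nu/2$ and $\rho=3(L+1)(2L+1)^\nu$. Choose $\beta_0>0$ such that, with $\varepsilon=2B^\nu\beta_0$,
$$\rho\beta_0\le t/4,\qquad\varepsilon\le\omega,\qquad\rho\varepsilon^2\le\theta^\nu t^2,\qquad1600B^4\beta_0\le t.$$
Set
$$M=200B^\nu\max\{2C_1/\beta_0,\,1/\omega\},\qquad R=\big(2^\nu B(2M+L)+1\big)/\tau.$$
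Note that $R\ge4BL$. Finally, $i$ will be large, $k=i+\nu$ and $W=2^{k+1}MR$. The symbols $O(1)$ and $o(1)$ refer to $i\to\infty$ and are uniform in $e$.

*Step 1: blocks.* Apply $i$ subdivisions without permuting, and write $e^*=S^ie$ and $s^*=S_1^is$. In each cell replace $\ell_1,\ell_4$ by $\ell_1+2L,\ell_4-2L$. All four points then have distance at least $2L$ from the ends of the cell. By (4.3),
$$(-1)^{r+1}s^*(2^i\ell_r)\ge2^i(R-2L-BL)d_Q\ge2^{i-1}Rd_Q.$$
Moreover $|e^*|\le Bd_Q$ on $[2^i\ell_1,2^i\ell_4]$. Choose a *cut* $c_Q\in(2^i\ell_2,2^i\ell_3)$ with $0\le s^*(c_Q)\le Bd_Q$. The intervals between consecutive cuts are the *blocks*. All permutations below act within blocks or their descendants, where the descendant of $[n_1,n_2)$ under $S$ is $[2n_1,2n_2)$. They are thus $W$-permutations.

Consider the block between the cuts of $Q$ and $Q'$. Let $n$ be its length, $a$ the maximum of $|e^*|$ on it, and $d=\max\{d_Q,d_{Q'}\}$. Then $n\le2^{i+1}MR$ and $a\le Bd$. The variation of $s^*$ on the block is at least $2^iRd$. Hence $n\ge2^iR/B$, and the mean of $|e^*|$ on the block is at least $d/(2M)$.

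When treating this block we normalize $a=1$. The mean $\beta$ of $|e^*|$ and the mean $\eta$ of $|e^*|^2$ then satisfy
$$\delta\le d\le2M,\qquad\beta\ge\frac1{2BM},\qquad\eta\ge\beta^2.\tag{4.5}$$
The sum of $e^*$ over the block is $O(1)$.

The sequence $e^*$ changes sign in $[2^i\ell_1,c_Q)$ and in $[c_Q,2^i\ell_4)$. By (4.2), for large $i$ each of these intervals contains $2L+1$ entries of modulus at most $td_Q/(2M)$. Move them next to the cut, on their own side, and call them *buffers*. By (4.5), they have modulus at most $t$ in the normalization of either adjacent block.

During the next $\nu$ subdivisions, the buffers and their descendants will not be permuted. Measured in the present index units, subdivision transports influence over a total distance less than $L$. The final entries of a block therefore depend only on the block and the two adjacent buffers, and have modulus at most $B^\nu$. For the same reason, the primitive at a cut evolves as under $S_1^\nu$. By (4.3), its final modulus is at most
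$$2^\nu B(2M+L).\tag{4.6}$$

*Step 2: spikes and bulk.* If $\beta\ge\beta_0$, there are no *spikes*. If $\beta<\beta_0$, the spikes are the entries of modulus greater than $t$. Let $\xi n$ be their number, $\sigma n$ the sum of their moduli, and $\eta_1n$ the sum of their squares. Then
$$t\xi\le\sigma\le\beta,\qquad t\sigma\le\eta_1\le\min\{\sigma,\eta\},\qquad\rho\xi\le\tfrac14.$$
If $\beta<\beta_0$, then (4.2) shows that at least $c2^i$ entries have modulus greater than $1/2$. In this case $\sigma$ is bounded below independently of $i$.

Between the buffers form two intervals. The *spike part* has length $\rho\xi n$. It consists of the spikes and of padding entries of modulus at most $2\beta$, of which at least $n/2$ exist. The *bulk* contains all other entries and has length at least $n/2$. The padding has total modulus at most $2\beta\rho\xi n\le\min\{\sigma,\beta/2\}\,n$. The mean $\bar b$ of the bulk thus satisfies $|\bar b|\le4\sigma+o(1)$, and
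$$\bar b^2\le16\beta_0\eta/t+o(1).\tag{4.7}$$

*Step 3: $\nu$ further subdivisions.* Write the sequence as $x+y$, where $x$ contains the spikes of the block and is zero elsewhere. We follow $x$ and $y$ separately under the same permutations.

Before each subdivision, permute the spike part so that the nonzero entries of $x$ have distance greater than $L$ from each other and from its ends. The choice of $\rho$ leaves enough room. The final nonzero entries of $x$ are then exactly the nonzero products of a spike with $\nu$ entries of $m$.

For each of the two parts, consider the *periodic model* of $y$, in which the part is closed into a cycle. On the bulk, use the permutations that Lemma 4.1 provides for this model in the first $n_0$ steps, and the identity afterwards. At each step, a discrepancy between $y$ and its model affects at most $2L+1$ entries, and the ends create $O(1)$ new discrepancies. Only $O(1)$ final entries therefore differ from the models or descend from buffers. We call them *exceptional*.

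Define the *mass* and the *energy* of a set of final entries as the sums of their moduli and of their squares, divided by $2^\nu n$. The exceptional entries contribute $o(1)$ to both.

By Lemma 4.1 and (4.1), the bulk has energy at most $B^2(\theta^{n_0}\eta+\bar b^2)+o(1)$. The energy of $x$ is $\theta^\nu\eta_1$. On the spike part the model of $y$ is bounded by $\varepsilon$, so its energy is at most $\rho\xi\varepsilon^2\le\theta^\nu\eta_1$. The spike part thus has energy at most $4\theta^\nu\eta_1+o(1)$. By (4.5), (4.7) and Step 0, the whole block has energy at most
$$\frac{3\eta}{100B^2}+o(1)\le\frac\eta{16B^2}.$$
Summing over the blocks and using $|e^*|_2\le B|e|_2$ proves the norm estimate of the lemma.

*Step 4: regrouping.* We divide the final entries of the block into one or two groups. Each group will have a bound $d^*\ge\tau$ on its moduli, a mean modulus of at least $200d^*/M$, and a mass bounded below independently of $i$.

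If $\beta\ge\beta_0$, we use one group with $d^*=B^\nu$. By (4.1) its mass is at least $\beta/C_1-o(1)\ge\beta_0/(2C_1)$, which suffices by the choice of $M$.

Now let $\beta<\beta_0$. By (4.1), the nonexceptional bulk entries have modulus at most $\tau$ and mass at least
$$(\beta/2-\sigma)/C_1-o(1).\tag{4.8}$$
Each nonzero entry of $x$ has modulus at least $2\omega$. Unless it is exceptional, adding $y$ changes it by at most half of its modulus. There are two cases.

*(a) The mask is nonnegative.* Then $S$ does not increase the maximum norm, so the final $x$ and $y$ are both bounded by $t$ on the block. All entries form one group, with $d^*=\tau$. The spike part has mass at least $\sigma/2-o(1)$.

*(b) The mask has a negative entry.* The positive and the negative entries of $x$ each have mass at least $(\lambda^\nu-1)\sigma/2\ge2\sigma$. In the spike part, the entries of modulus at least $\omega$ therefore have mass at least $\sigma-o(1)$ for each sign. The entries of modulus greater than $\tau$ are exceptional or lie in the spike part. Their mass is at most
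$$4\theta^\nu\eta_1/\tau+o(1)\le\sigma/8+o(1)<\sigma/4.$$
Put all of them into a first group. Add entries of the spike part with moduli in $[\omega,\tau]$ until the positive mass and the negative mass of the group each first reach $\sigma/4$. The sum of this group has modulus at most $\tau$. Its entries have moduli in $[\omega,B^\nu]$, so $d^*=B^\nu$ meets the requirements. The remaining entries form a second group, with $d^*=\tau$. It retains mass at least $\sigma/2-o(1)$ from the spike part.

In both cases, (4.5) and (4.8) show that the group with $d^*=\tau$ has mass at least
$$\frac{\beta}{2C_1}-o(1)\ge\frac1{6BC_1M}=\frac{200\tau}M.$$
Its mean modulus is at least its mass, so it meets the requirements too.

Place the groups one after the other. By (4.6), the primitive at their ends has modulus at most $2^\nu B(2M+L)+\tau\le R\tau\le Rd^*$. For large $i$, Lemma 4.2 applies to each group with $M'=M/200$. The resulting orderings define $\pi_k$ and cells of length at most $MR$. Finally $d^*\ge\tau\ge\tau\delta/(2M)\ge2^{-k}\delta$ for large $i$. Hence $\mathcal Te$ is strongly $2^{-k}\delta$-oscillating. □

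### 4.3 Reaching a Prescribed Function

**Theorem 4.4** *Under (H) there are constants $W$, $C$ and $\gamma\in(0,1)$ with the following property. Let $f$ be 1-periodic, with maximum norm and Lipschitz constant at most $\Lambda>0$, and let $j\ge1$. Then there are a 2-periodic sequence $u_1$ and $W$-permutations $\pi_1,\dots,\pi_{j-1}$ such that*
$$\big|S\pi_{j-1}\cdots S\pi_1u_1-(f(2^{-j}\ell))_\ell\big|_2\le C\Lambda2^{-\gamma j}.$$

**Proof.** Put $a_l(\ell)=\int f(2^{-l}(x+\ell))\tilde\varphi(x)\,dx$, so that $|a_l(\ell)-f(2^{-l}\ell)|\le C\Lambda2^{-l}$. The sequence $a_{l+1}-Sa_l$ is a combination of the even shifts of $g$. Its coefficients are the correspondingly normalized wavelet coefficients of $f$, which are $O(\Lambda2^{-l})$. Since $\sum g_n=0$, it equals $\Delta r_l$ with $r_l$ periodic and $|r_l|_\infty\le C\Lambda2^{-l}$.

A $W$-permutation changes the entries of $a_l$ by $O(\Lambda2^{-l})$ and preserves the sums over its intervals. It thus changes $a_l$ by a term of the same form. Both $S$ and $W$-permutations preserve this form, up to a constant factor in the bound. Consequently every $\mathcal T$ as in Lemma 4.3 satisfies
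$$\mathcal Ta_l=a_{l+k}+\Delta r,\qquad|r|_\infty\le C_2\Lambda2^{-l}.\tag{4.9}$$

Fix $j_0$ with $2^{j_0}\ge160RB^2$, and let $v=S^{j_0-1}(1,-1)$. By (4.1), Lemma 4.2 applies to $v$ with $d=B$, $M'=B^2$ and $s_0=0$. Some permutation $\pi$ therefore makes $\pi v$ strongly $1$-oscillating. Let $\bar a$ be the mean of $a_{j_0}$, and put
$$u_1=\bar a+C_3\Lambda(1,-1),\qquad u^{(0)}=\pi S^{j_0-1}u_1.$$
We have $\bar a-a_{j_0}=\Delta r$ with $|r|_\infty\le C\Lambda$. For a large constant $C_3\ge2^{k+1}C_2$, (4.4) shows that $e_0=u^{(0)}-a_{j_0}$ is $C_3\Lambda$-oscillating.

Suppose that $e_n=u^{(n)}-a_{j_0+nk}$ is $2^{-nk}C_3\Lambda$-oscillating. Choose $\mathcal T$ for $e_n$ by Lemma 4.3, and put $u^{(n+1)}=\mathcal Tu^{(n)}$. By (4.9) and (4.4), the sequence $e_{n+1}=\mathcal Te_n+\Delta r$ is $2^{-(n+1)k}C_3\Lambda$-oscillating, and
$$|e_{n+1}|_2\le\tfrac14|e_n|_2+C\Lambda2^{-nk}.$$
Since $k\ge3$, it follows that $|e_n|_2\le C\Lambda4^{-n}$.

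Stop at the last $n$ with $j_0+nk<j$, and complete the remaining levels, at most $k$ of them, without permuting. For $j\le j_0$, omit all permutations. This proves the estimate with $\gamma=2/k$, after enlarging $W$ to at least $2^{j_0}$. □

## 5 Two-Term Approximation Obtained from the EPWT

It remains to turn permutations of bounded range into local paths in the plane.

**Lemma 5.1** *The grid $I$ has an enumeration $z(0),\dots,z(2^{2J}-1)$ that lists the regions one after another and satisfies*
$$|z(\ell)-z(\ell')|\le C|\ell-\ell'|^{1/2}2^{-J}$$
*within each region. The constant depends only on the partition.*

**Proof.** Compose Hilbert's curve [13] with the bi-Lipschitz chart of a region. The resulting curve is Hölder of order $1/2$. Assign a parameter value to each grid point of the region, and sort the points by these values.

A parameter interval $(s,s')$ contains a 4-adic interval of length at least $c(s'-s)$. Hilbert's curve maps the latter onto a dyadic square, whose interior is visited at no other time. The chart maps this interior onto a subset of the region containing a disc of radius $c(s'-s)^{1/2}$. At least $c(s'-s)2^{2J}-C$ grid points therefore have their parameters in $(s,s')$. Together with the Hölder estimate, this gives the assertion. □

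**Theorem 5.2** *Let the filter bank come from continuous, compactly supported biorthogonal scaling functions and satisfy (H). Let $\Omega_1,\dots,\Omega_K$ be as in Subsection 2.1. There are $\gamma>0$, depending only on the filter bank, and $D,\kappa$, depending only on the filter bank and the partition, with the following property.*

*For every $\alpha>0$, every piecewise Hölder function $F$ of order $\alpha$, and every $J\ge1$, there is a $(D,\kappa)$-local path system $p$ that satisfies the region condition and*
$$\sigma_2(F,p)^2\le C\,2^{-\gamma\min\{\alpha,1\}J},$$
*where $C$ does not depend on $J$. The approximant is a combination of the constant function and the coarsest wavelet.*

**Proof.** Take $W,\gamma$ from Theorem 4.4, and put $\alpha'=\min\{\alpha,1\}$ and $q=\lfloor\gamma J\rfloor$. Let $f$ be the 1-periodic piecewise linear function with
$$f(2^{-q}n)=F(z(2^{2J-q}n)),\qquad0\le n<2^q.$$
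Its maximum norm and Lipschitz constant are at most $C2^q$. At most $K$ of the $2^q$ interpolation intervals involve a change of region or the end of the enumeration. On the others, Lemma 5.1 gives $|f(2^{-2J}\ell)-F(z(\ell))|\le C2^{-q\alpha'/2}$.

Apply Theorem 4.4 with $j=2J$, and put $u_{j+1}=S\pi_ju_j$. Then
$$|u_{2J}-F\circ z|_2\le C\big(2^{q-2\gamma J}+2^{-q\alpha'/2}+2^{-q/2}\big)\le C2^{-\gamma\alpha'J/2}.\tag{5.1}$$
Define the paths by
$$p^{2J}=z,\qquad p^{j-1}(\pi_{j-1}(\ell))=p^j(2\ell).$$
By (2.1), the function
$$G=2^{-j/2}\sum_\ell u_j(\ell)\varphi_{j,p^j(\ell)}$$
does not depend on $j$. The case $j=1$ shows that $G\in V_1$, and the case $j=2J$ shows that $G\circ z=u_{2J}$. Thus (5.1) is the required error bound.

Write $p^j(\ell)=z(\iota_j(\ell))$. Each $\pi_j$ moves indices by at most $W$. Downward induction shows that $\iota_j(\ell)$ lies within cyclic distance $2W\cdot2^{2J-j}$ of $2^{2J-j}\ell$. Except for at most $K(4W+3)$ indices $\ell$, the points $p^j(\ell)$ and $p^j(\ell+1)$ therefore lie in the same region, at most $(4W+1)2^{2J-j}$ places apart in the enumeration. By Lemma 5.1 their distance is at most $C(4W+1)^{1/2}2^{-j/2}$. Both path conditions follow. □

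**Remark 1.** Theorem 5.2 is not a compression result. The paths carry the information about the image, and the constants $D$ and $1/\gamma$ produced by the proof are very large. The theorem shows that, for these filters, the region and diameter conditions do not make the number of coefficients a meaningful measure of complexity. For orthonormal filters, Theorem 3.4 shows that the diameter condition alone restores the barrier $N^{-\alpha}$.

**Remark 2.** Taking $f=0$ and $\Lambda=1$ in the proof of Theorem 4.4 gives local path systems whose coarsest wavelet has norm $O(2^{-2\gamma J})$. Under (H), the EPWT bases with local paths thus have no uniform lower Riesz bound. The approximant in Theorem 5.2 need not arise by thresholding the coefficients of $F$, and we make no claim about thresholding for these filters. We also leave open the nonorthonormal filters that fail (H), such as the linear B-spline.
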